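# Groupwise Envelope Estimation with Many Small Groups: Efficiency in Polynomial Time and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

SUMMARY: Motivated by imaging studies in which a group can have fewer subjects than there are responses, we study the sample size and the computation needed to realize the efficiency of the groupwise envelope model of Park, Su and Zhu (2017). Let there be $n$ subjects, $r$ responses, $p$ covariates and $L$ groups. We assume normal errors, a fixed envelope dimension, bounded spectra with a known lower bound, no group much smaller than the average, and a quantitative identifiability condition. If $r\sqrt L+Lp=o(n)$, the error of a polynomial-time estimator equals a normal vector with the efficient covariance matrix, plus a remainder of smaller order in Euclidean norm. The likelihood estimator needs $n>L(r+p)$ merely to be defined. With an exhaustive search, $r+Lp=o(n)$ suffices. The factor $\sqrt L$ marks a barrier for low-degree estimators: on an explicit subfamily, if $D^3n=o(r\sqrt L)$, no polynomial of degree $D$ in the responses has asymptotically smaller worst-case risk than the zero estimator.

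KEY WORDS: Computational barrier, Envelope model, Fisher scoring, Low-degree polynomials, Spectral method.

## 1. Introduction

Park, Su and Zhu (2017) analyzed the volumes of 93 brain regions in 745 subjects from the Alzheimer's Disease Neuroimaging Initiative, treating men and women as two groups. Finer strata, formed for instance by site and diagnosis, are equally natural. Any division of these subjects into eight or more groups, however, leaves a group with no more subjects than responses. Sharing information across groups should help most in this situation.

The groupwise envelope model shares information through a common subspace. For subject $j=1,\dots,n_l$ in group $l=1,\dots,L$, it specifies

$$Y_{lj}=\mu_l+\beta_lX_{lj}+\varepsilon_{lj},\qquad \beta_l=\Gamma\eta_l,\qquad \Sigma_l=\operatorname{cov}(\varepsilon_{lj})=\Gamma\Omega_l\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{1}$$

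Here $Y_{lj}\in\mathbb R^r$, $X_{lj}\in\mathbb R^p$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal, and $\Gamma$ has $u$ columns. The main result of Park et al., their Proposition 2, gives the limiting distribution $N(0,V_l)$ of the likelihood estimator of $\beta_l$ under normal errors. They deduce that pooling improves on fitting a $u$-dimensional envelope within each group.

That result keeps $r$, $p$ and $L$ fixed, and it concerns the global minimizer of a nonconvex function. The function is unbounded below as soon as one group has $n_l\le r+p$. It is therefore unclear whether $V_l$ is attainable with many small groups, and whether a feasible computation can attain it.

Related envelope results do not settle these questions. The number of groups is fixed in Su and Cook (2013) and in the predictor version of Osumi, Okazaki and Kawano (2026). For one population, Su et al. (2016) let $r$ grow under sparsity, and Kwon and Zou (2023) let $p$ grow with $r$ fixed. Franks and Hoff (2019) pool spiked covariance matrices that share a subspace, whereas an envelope need not be a leading eigenspace. The closest precedent for our findings is in network analysis. Lei, Zhang and Zhu (2024) show that $L$ layers of a block model lower the statistical threshold by a factor of about $L$, but the low-degree threshold by only about $\sqrt L$.

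This paper makes three contributions, under normal errors and the conditions of Section 2.2. First, we construct a polynomial-time estimator that attains $V_l$, in the sense of a normal approximation in Euclidean norm, when $r\sqrt L+Lp=o(n)$. Every group may then have $o(r)$ subjects. Second, we show that the factor $\sqrt L$ is needed only to find a starting value, and that an exhaustive search removes it. Third, we prove that low-degree polynomial estimators cannot remove it.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methods

### 2.1 A Review of the Groupwise Envelope Model

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\lambda_u$ for the $u$th largest eigenvalue. The projection onto $\operatorname{span}(G)$ is $P_G$, and $Q_G=I-P_G$. We abbreviate $P=P_\Gamma$ and $Q=Q_\Gamma$.

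Extending the definition of Cook, Li and Chiaromonte (2010), the envelope $\mathcal E=\operatorname{span}(\Gamma)$ is the smallest subspace that contains the columns of every $\beta_l$ and is invariant under every $\Sigma_l$. The covariates are nonrandom and centered within groups. Put $n=\sum_l n_l$, $f_l=n_l/n$ and $\Sigma_{X,l}=n_l^{-1}\sum_jX_{lj}X_{lj}^T$.

Let $\hat\beta_{l,\mathrm{ols}}$ be the least squares estimator in group $l$, and let $S_l$ be the residual covariance matrix with divisor $n_l$. Define

$$B_l=\beta_l\Sigma_{X,l}^{1/2},\qquad M_1=\sum_lf_lB_lB_l^T,\qquad \bar\Sigma=\sum_lf_l\Sigma_l,\qquad \Sigma_Y=\bar\Sigma+M_1.$$

Substituting $\hat\beta_{l,\mathrm{ols}}$ and $S_l$ gives $\hat B_l$, $\hat M_1$, $\bar S$ and $S_Y$. Park et al. estimate $\mathcal E$ by minimizing

$$\sum_lf_l\log|G^TS_lG|+\log|G^TS_Y^{-1}G| \tag{2}$$

over $r\times u$ matrices with $G^TG=I$. The resulting estimator of $\beta_l$ has asymptotic covariance

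$$V_l=f_l^{-1}\Sigma_{X,l}^{-1}\otimes\Gamma\Omega_l\Gamma^T+(\eta_l^T\otimes\Gamma_0)T^{-1}(\eta_l\otimes\Gamma_0^T), \tag{3}$$

where

$$T=\Omega_Y\otimes\Omega_0^{-1}+\bar H\otimes\Omega_0-2I,\qquad \Omega_Y=\Gamma^T\Sigma_Y\Gamma,\qquad \bar H=\sum_lf_l\Omega_l^{-1}.$$

The matrix $V_l$ is the information bound for $\beta_l$ in the normal model, and we call it the efficient covariance. If $n_l\le r+p$, then $S_l$ is singular and (2) diverges to $-\infty$ as $\operatorname{span}(G)$ approaches a null vector of $S_l$.

### 2.2 Formulation with Growing Dimensions

Throughout, the errors in (1) are independent and normal, and $u$ is fixed with $1\le u<r$. The parameters, the design and $r$, $p$, $L$ may all change with $n$. Set

$$M_2=\sum_lf_l(\Sigma_l-\bar\Sigma)^2,\qquad M=M_1+M_2,\qquad W=\sum_{k=0}^{u-1}\bar\Sigma^kM\bar\Sigma^k.$$

We impose two conditions, with a constant $K\ge1$ that does not depend on $n$.

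**(C1)** The eigenvalues of every $\Sigma_l$ and every $\Sigma_{X,l}$ lie in $[1/K,K]$. Moreover, $\|M_1\|\le K$ and $n_l\ge n/(KL)$ for all $l$.

**(C2)** $\lambda_u(W)\ge1/K$.

Proposition 1 shows that $W$ always has rank $u$. Thus (C2) is a uniform version of the statement that the envelope has dimension $u$. It requires no gap between the eigenvalues of $\Omega_l$ and $\Omega_0$, and no single group has to identify $\mathcal E$.

Three rates will be used:

$$\delta_n=(r/n)^{1/2},\qquad \alpha_n=\{(r+Lp)/n\}^{1/2},\qquad \gamma_n=\alpha_n+r\sqrt L/n.$$

### 2.3 Estimation Procedure

Express the responses of group $l$ in an orthonormal basis of $\mathbb R^{n_l}$ that begins with the constant vector and the standardized covariates. Apart from the mean, this gives the $p$ columns of $\sqrt{n_l}\hat B_l$ and $\nu_l=n_l-p-1$ residual vectors $e_{lj}\sim N(0,\Sigma_l)$. All of these vectors are independent, and $S_l=n_l^{-1}\sum_je_{lj}e_{lj}^T$.

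Let $S_l'$ and $S_l''$ be the averages of $e_{lj}e_{lj}^T$ over two disjoint sets of $d_l=\lfloor\nu_l/2\rfloor$ indices. We estimate $M_2$ by

$$\hat M_2=\tfrac12\sum_lf_l(S_l'S_l''+S_l''S_l')-\bar S^2.$$

Using $S_l^2$ instead would introduce a bias of order $r/n_l$, which may diverge.

The group labels are arbitrary, so let group 1 be the group of interest. Fix a constant $\kappa>0$ that does not exceed the smallest eigenvalue of any $\Omega_l$. Let $h(x)=1/\max(x,\kappa)$, applied to symmetric matrices through their eigenvalues.

**Step 1 (deletion).** If $f_1\|\hat B_1\|^2\le\alpha_n$, remove the term $f_1\hat B_1\hat B_1^T$ from $\hat M_1$ and $S_Y$ in Steps 2 and 3.

**Step 2 (start).** The *spectral start* consists of the $u$ leading eigenvectors of

$$\hat W=\sum_{k=0}^{u-1}\bar S^k(\hat M_1+\hat M_2)\bar S^k.$$

The alternative *search start* is a minimizer, over $G^TG=I_u$, of

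$$\hat\Delta(G)=\|Q_G\hat M_1\|+\|Q_G\bar SP_G\|+\max_{s\in\{-1,1\}^L}\Big\|Q_G\sum_lf_ls_l(S_l-\bar S)\Big\|.$$

**Step 3 (scoring).** Given $G$ and an orthogonal completion $G_0$, put $H_l=h(G^TS_lG)$ and $\Omega_G=G_0^TS_YG_0$. For $A\in\mathbb R^{(r-u)\times u}$, define

$$U(G)=\Omega_G^{-1}G_0^TS_YG-\sum_lf_lG_0^TS_lGH_l,$$

$$\mathcal T_G(A)=\Omega_G^{-1}A\,G^TS_YG+\Omega_GA\sum_lf_lH_l-2A.$$

Replace $G$ by an orthonormal basis of $\operatorname{span}\{G+G_0\mathcal T_G^{-1}U(G)\}$, leaving $G$ unchanged if an inverse does not exist. Make this update $\lceil\log n\rceil+1$ times, and call the result $\hat G$.

**Step 4 (projection).** Return $\hat\beta_1=P_{\hat G}\hat\beta_{1,\mathrm{ols}}$.

With the spectral start, the procedure uses a polynomial number of matrix products, linear solves and eigendecompositions. When the floor $\kappa$ is inactive, $U(G)=0$ is the stationarity equation of (2), so Step 3 is a stabilized form of Fisher scoring. Step 1 separates the estimated subspace from the noise in $\hat\beta_{1,\mathrm{ols}}$ when doing so loses negligible information.

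Several ingredients are borrowed. The matrix $M_2$ is the second-moment kernel of sliced inverse regression (Li, 1991). The description of envelopes by matrix powers appears in Cook, Helland and Su (2013). Debiased sums of squared matrices were used for multilayer networks by Lei and Lin (2023).

## 3. Theoretical Properties

The results below hold along every sequence of models that satisfies their hypotheses, and hence uniformly over those models.

PROPOSITION 1: *Under model (1), $\operatorname{span}(W)=\mathcal E$. Under (C1) and (C2), the eigenvalues of $T$ are bounded away from zero and infinity, and*

$$\operatorname{tr}V_l\asymp p/f_l+r\|\beta_l\|_F^2,$$

*with constants depending only on $u$ and $K$.*

Proposition 1 reduces the search for a subspace that is invariant under $L$ matrices to one eigenvalue problem.

PROPOSITION 2: *Assume model (1) with normal errors, fixed $u$, (C1) and (C2). Compute the starts without the deletion in Step 1.*

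*(a) If $\gamma_n\to0$, then $\|\hat M_2-M_2\|=O_p(\gamma_n)$, and the spectral start satisfies $\|P_G-P\|=O_p(\gamma_n)$.*

*(b) If $\alpha_n\to0$, then the search start satisfies $\|P_G-P\|=O_p(\alpha_n^{1/2})$.*

Neither start is claimed to be efficient. Our main result shows that their consistency is enough.

PROPOSITION 3: *Assume model (1) with normal errors, fixed $u$, (C1) and (C2), and choose $\kappa$ as in Section 2.3. Suppose that either*

*(a) the spectral start is used and $r\sqrt L+Lp=o(n)$, or*

*(b) the search start is used and $r+Lp=o(n)$.*

*Then there is a random vector $Z$, distributed exactly as $N(0,V_1)$, such that*

$$\big\|\sqrt n\operatorname{vec}(\hat\beta_1-\beta_1)-Z\big\|=O_p\big\{(\alpha_n\operatorname{tr}V_1)^{1/2}\big\}. \tag{4}$$

Since $\mathbb E\|Z\|^2=\operatorname{tr}V_1$, the relative error in (4) is $O_p(\alpha_n^{1/2})$. A unit contrast $c$ is therefore asymptotically normal with variance $c^TV_1c$ whenever $\alpha_n\operatorname{tr}V_1=o(c^TV_1c)$.

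If the dimensions, parameters, $f_l$ and $\Sigma_{X,l}$ are fixed, then (C1) and (C2) hold for some $K$. In that case (4) gives the normal-theory limit in Proposition 2 of Park et al., without global optimization. At the other extreme, part (a) covers $L=r$ groups of about $r^{2/3}$ subjects each, with $p$ fixed. By Proposition 1, the ratio of $\operatorname{tr}V_1$ to its least squares counterpart has order $1/r+f_1\|\beta_1\|_F^2/p$.

To examine the gap between (a) and (b), consider the following family $\mathcal H$. Take $u=p=1$, $L\ge3$, $n_l=m\ge3$, $\mu_l=0$ and $\Sigma_{X,l}=1$. Put $J=\lfloor(L-1)/2\rfloor$ and $b=(L/r)^{1/4}$. For a unit vector $v$ and signs $\sigma_1,\dots,\sigma_J$, let

$$\beta_1=bv,\qquad \Sigma_{2j}=I+\tfrac12\sigma_jvv^T,\qquad \Sigma_{2j+1}=I-\tfrac12\sigma_jvv^T\qquad(j=1,\dots,J).$$

All other coefficients are zero, and all other covariance matrices equal $I$. Then

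$$\mathcal E=\operatorname{span}(v),\qquad \bar\Sigma=I,\qquad M_1=(Lr)^{-1/2}vv^T,\qquad M_2=\frac{J}{2L}vv^T,$$

so (C1) and (C2) hold with $K=8$. Because $L=b^2\sqrt{Lr}$, Proposition 1 gives

$$n^{-1}\operatorname{tr}V_1=O(\alpha_n^2)\,b^2. \tag{5}$$

For comparison, the zero estimator has risk $b^2$.

An estimator has *degree $D$* if each coordinate is a polynomial of degree at most $D$ in the responses. Its coefficients may depend on $n$, $r$, $L$ and the design.

PROPOSITION 4: *(a) If $D\ge1$ and $D^3n=o(r\sqrt L)$, then*

$$\inf_{\tilde\beta\text{ of degree }D}\ \sup_{\mathcal H}\ \mathbb E\|\tilde\beta-\beta_1\|^2\ge\{1-o(1)\}b^2.$$

*(b) If $r\to\infty$ and $n\ge r^c(r\sqrt L+L)$ for a fixed $c>0$, then some estimator of degree $4\lceil1/c\rceil+1$ has $\sup_{\mathcal H}\mathbb E\|\tilde\beta-\beta_1\|^2=o(b^2)$.*

Part (a) needs no complexity assumption. Part (b) shows that polynomials do succeed on the same family above the threshold. Whenever $r+L=o(n)$, the search estimator also has risk $o(b^2)$ once it is projected onto the ball of radius $b$. This follows from (4), (5) and bounded convergence.

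Low-degree polynomials are a standard model of tractable procedures (Kunisky, Wein and Bandeira, 2022; Schramm and Wein, 2022). Our likelihood calculation follows the spiked Wishart calculation of Bandeira, Kunisky and Wein (2020). To pass from testing to estimation, we show that Hermite polynomials remain nearly orthonormal under the mixture model. Carpentier et al. (2025) use near orthonormality for this purpose in random graph models. Here it is obtained from hypercontractivity.

COROLLARY 5: *On $\mathcal H$, let $r\to\infty$, $L\asymp r^s$ and $n\asymp r^t$, where $0<s<2$ and $t>\max(1,s)$.*

*(a) If $t<1+s$, the likelihood criterion (2) is eventually unbounded below.*

*(b) If $t>1+s/2$, the polynomial-time estimator satisfies (4).*

*(c) If $t<1+s/2$, the search estimator satisfies (4). In contrast, for fixed $0<c<(1+s/2-t)/3$, every estimator of degree at most $r^c$ has worst-case risk at least a constant multiple of $r^{t-\max(1,s)}\operatorname{tr}V_1/n$.*

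## 4. Conclusion

Under normal errors, fixed $u$, (C1) and (C2), the efficient covariance of the groupwise envelope model remains attainable when the groups are too small for likelihood maximization. Provided $Lp=o(n)$, a sample size $n\gg r$ suffices for exhaustive search, and $n\gg r\sqrt L$ suffices in polynomial time. For estimators of polylogarithmic degree, the second requirement cannot be weakened by more than logarithmic factors.

The results have three main limits. First, Proposition 4 is evidence, and not proof, that all polynomial-time estimators fail below this threshold. Low-degree predictions have known exceptions (Holmgren and Wein, 2021). Second, (4) is an approximation in Euclidean norm, and in growing dimension it does not give a normal limit for every individual coefficient. Third, the analysis is asymptotic and has not been tested numerically here. Non-normal errors, growing $u$ and bounded group sizes are left for future work.

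## REFERENCES

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. In *Innovations in Theoretical Computer Science*.

Bhatia, R. (1997). *Matrix Analysis*. New York: Springer.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**, 233–248.

Carpentier, A., Giancola, S. M., Giraud, C., and Verzelen, N. (2025). Low-degree lower bounds via almost orthonormal bases. arXiv preprint.

Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B* **75**, 851–877.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statistica Sinica* **20**, 927–1010.

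Franks, A. M. and Hoff, P. (2019). Shared subspace models for multi-group covariance estimation. *Journal of Machine Learning Research* **20**.

Holmgren, J. and Wein, A. S. (2021). Counterexamples to the low-degree conjecture. In *Innovations in Theoretical Computer Science*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Cham: Springer.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* **118**, 2433–2445.

Lei, J., Zhang, A. R., and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics* **52**, 2431–2455.

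Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association* **86**, 316–342.

Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Park, Y., Su, Z., and Zhu, H. (2017). Groupwise envelope models for imaging genetic analysis. *Biometrics* **73**, 1243–1253.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* **50**, 1833–1858.

Su, Z. and Cook, R. D. (2013). Estimation of multivariate means with heteroscedastic errors using envelope models. *Statistica Sinica* **23**, 213–230.

Su, Z., Zhu, G., Chen, X., and Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. *Biometrika* **103**, 579–593.

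Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

## APPENDIX

### A: Analysis of the estimation procedure

In this section (C1) and (C2) hold, $\alpha_n\to0$, and no term is deleted in Step 1. We drop the subscript $n$ from $\alpha_n$, $\delta_n$ and $\gamma_n$. Unless stated otherwise, constants depend only on $u$, $K$ and $\kappa$.

Since $n_l/p\ge1/(K\alpha^2)$, we may assume that $d_l\ge n_l/3$ and $\nu_l\ge u$. Spectral and Frobenius norms are equivalent for matrices of rank at most $u$. The matrix $T$ represents the operator

$$\mathcal T(A)=\Omega_0^{-1}A\Omega_Y+\Omega_0A\bar H-2A.$$

We use three standard facts (Vershynin, 2018, Sections 2.8 and 4.4).

- For independent centered variables $\xi_i$ with subexponential norms at most $k_i$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_i\xi_i\Big|\le C\Big\{\Big(t\sum_ik_i^2\Big)^{1/2}+t\max_ik_i\Big\}. \tag{A.1}$$
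- The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. A spectral norm is at most twice the maximum absolute value of the bilinear form over such nets. For a symmetric matrix the quadratic form suffices.
- A $k\times k'$ standard normal matrix has norm at most $C(\sqrt k+\sqrt{k'}+\sqrt t)$ with probability at least $1-2e^{-t}$.

LEMMA A.1: *For any matrix $N$ with $r$ columns and any conformable square matrix $R$ with $\|R\|\le K$,*

$$\|NP\|\le C\big(\|NM^{1/2}\|+\|N\bar\Sigma-RN\|\big).$$

*Proof.* We have

$$N\bar\Sigma^kM^{1/2}=RN\bar\Sigma^{k-1}M^{1/2}+(N\bar\Sigma-RN)\bar\Sigma^{k-1}M^{1/2}.$$

By induction, $\|N\bar\Sigma^kM^{1/2}\|$ obeys the stated bound for each $k<u$. The columns of $B_l$ and of $\Sigma_l-\bar\Sigma$ lie in $\mathcal E$, the latter because $\Omega_0$ is common to all groups. Hence $\operatorname{span}(W)\subseteq\mathcal E$, and (C2) gives $W\succeq P/K$. Thus $\|NP\|^2\le K\|NWN^T\|$, which proves the claim. This argument is deterministic and does not use $\alpha\to0$. ∎

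LEMMA A.2: *We have*

$$\sup_{s\in[-1,1]^L}\Big\|\sum_lf_ls_l(S_l-\Sigma_l)\Big\|=O_p(\alpha), \tag{A.2}$$

$$\max_l\sqrt{f_l}\,\|\hat B_l-B_l\|=O_p(\alpha),\qquad\|\hat M_1-M_1\|=O_p(\alpha). \tag{A.3}$$

*Proof.* By convexity, the supremum in (A.2) is attained at a sign vector. For fixed signs and a unit vector $x$,

$$\sum_lf_ls_lx^T(S_l-\mathbb ES_l)x=n^{-1}\sum_{l,j}s_l\{(x^Te_{lj})^2-x^T\Sigma_lx\}.$$

Apply (A.1) with $t$ a large multiple of $r+L$, and take a union bound over the at most $2^L9^r$ choices of signs and net points. The bias is at most $KL(p+1)/n=O(\alpha^2)$. This proves (A.2).

The $r\times Lp$ matrix with blocks $\sqrt{f_l}(\hat B_l-B_l)$ has independent columns with distributions $N(0,\Sigma_l/n)$. Its bilinear form at unit vectors is normal with variance at most $K/n$, so a union bound over two nets shows that its norm is $O_p(\alpha)$. The matrix with blocks $\sqrt{f_l}B_l$ has norm at most $\sqrt K$. These two bounds give (A.3). ∎

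Let $y_1,\dots,y_{n-L}$ list the residual vectors and the columns of the matrices $\sqrt{n_l}\hat B_l$, so that $S_Y=n^{-1}\sum_iy_iy_i^T$. Call the vectors $z_i=\Gamma^Ty_i$ the *material data*. The vectors $z_{0i}=\Gamma_0^Ty_i$ are independent $N(0,\Omega_0)$ and are independent of the material data.

Put $\tilde\Omega_l=\Gamma^TS_l\Gamma$. Conditioning on the material data shows that

$$f_l\Gamma_0^TS_l\Gamma=n^{-1/2}\Omega_0^{1/2}\,\Xi_l\,\sqrt{f_l}\,\tilde\Omega_l^{1/2}, \tag{A.4}$$

where $\Xi=(\Xi_1,\dots,\Xi_L)$ is an $(r-u)\times Lu$ standard normal matrix. In particular, $n^{-1/2}\|\Xi\|=O_p(\alpha)$. Define $H_l^\circ=h(\tilde\Omega_l)$ and

$$U^\circ=\Omega_0^{-1}\Gamma_0^TS_Y\Gamma-\sum_lf_l\Gamma_0^TS_l\Gamma H_l^\circ.$$

Below we use the fact that a Lipschitz function on $\mathbb R$, applied to symmetric matrices, is Lipschitz in Frobenius norm with the same constant (Bhatia, 1997, Lemma VII.5.5).

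LEMMA A.3: *We have $\|\Gamma_0^TS_Y\Gamma\|+\|U^\circ\|=O_p(\delta)$. There is a matrix $A^*$, independent of the material data, such that $\operatorname{vec}A^*\sim N(0,T^{-1}/n)$ and*

$$\mathcal T^{-1}U^\circ=A^*+O_p(\alpha\delta).$$

*Proof.* Given the material data, $\|\Gamma_0^TS_Y\Gamma\|_F^2$ has mean $n^{-1}\operatorname{tr}(\Omega_0)\operatorname{tr}(\Gamma^TS_Y\Gamma)=O_p(\delta^2)$.

Choosing the signs in (A.2) separately for each of the $u^2$ entries gives

$$\sum_lf_l\|\tilde\Omega_l-\Omega_l\|=O_p(\alpha). \tag{A.5}$$

Let $q_i=H_l^\circ z_i$ if $y_i$ is a residual vector of group $l$, and let $q_i=0$ otherwise. Then

$$\sqrt n\operatorname{vec}U^\circ=n^{-1/2}\sum_i\big(z_i\otimes\Omega_0^{-1}z_{0i}-q_i\otimes z_{0i}\big).$$

Given the material data, this vector is centered normal with covariance

$$\tilde T=\Gamma^TS_Y\Gamma\otimes\Omega_0^{-1}+\Big(\sum_lf_lH_l^\circ\tilde\Omega_lH_l^\circ\Big)\otimes\Omega_0-2\Big(\sum_lf_l\tilde\Omega_lH_l^\circ\Big)\otimes I.$$

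The functions $xh(x)$ and $xh(x)^2$ are Lipschitz, and $h(\Omega_l)=\Omega_l^{-1}$. Lemma A.2 and (A.5) therefore give $\|\tilde T-T\|=O_p(\alpha)$. By Proposition 1, whose proof uses only Lemma A.1, $T$ is bounded below. Hence $\|\tilde T^{1/2}-T^{1/2}\|=O_p(\alpha)$, and $\tilde T$ is nonsingular with probability tending to one.

When $\tilde T$ is nonsingular, let $\zeta=\tilde T^{-1/2}\sqrt n\operatorname{vec}U^\circ$. Otherwise let $\zeta$ stack the vectors $\Omega_0^{-1/2}z_{0i}$ for $i\le u$. Then $\zeta$ is standard normal and independent of the material data, and $\|\zeta\|=O_p(\sqrt r)$. The remaining claims follow with $\operatorname{vec}A^*=n^{-1/2}T^{-1/2}\zeta$. ∎

A subspace near $\mathcal E$ can be written uniquely as $\operatorname{span}(\Gamma+\Gamma_0A)$. We call $A$ its *coordinate*. The next lemma is deterministic, so the start may depend on the data.

LEMMA A.4: *Suppose that, for some constant $C_0$,*

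$$\begin{gathered}\sup_{s\in[-1,1]^L}\Big\|\sum_lf_ls_l(S_l-\Sigma_l)\Big\|+\|\hat M_1-M_1\|+n^{-1/2}\|\Xi\|\le C_0\alpha,\\ \|\Gamma_0^TS_Y\Gamma\|+\|U^\circ\|\le C_0\delta.\end{gathered} \tag{A.6}$$

*There is $a_*>0$ such that, for sufficiently small $\alpha$ and every start with $\|P_G-P\|\le a_*$, the output of Step 3 has coordinate $\mathcal T^{-1}U^\circ+O(\alpha\delta)$. The constants here may also depend on $C_0$.*

*Proof.* Let the current subspace have coordinate $A$, and let $a=\|A\|$ be small. The update does not depend on the choice of bases, so we take

$$G=(\Gamma+\Gamma_0A)(I+A^TA)^{-1/2},\qquad G_0=(\Gamma_0-\Gamma A^T)(I+AA^T)^{-1/2}.$$

Then $G-\Gamma$ and $G_0-\Gamma_0$ are $O(a)$, and

$$G_0^T\Sigma_lG=\Omega_0A-A\Omega_l+O(a^2),\qquad G_0^T\Sigma_YG=\Omega_0A-A\Omega_Y+O(a^2). \tag{A.7}$$

*The weights.* The functions $h(x^2)$ and $xh(x^2)$ are Lipschitz. Applying them to the symmetric matrix $\left(\begin{smallmatrix}0&N\\N^T&0\end{smallmatrix}\right)$ shows that $N\mapsto h(N^TN)$ and $N\mapsto Nh(N^TN)$ are Lipschitz in Frobenius norm.

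Take $N=S_l^{1/2}G$ and $N^\circ=S_l^{1/2}\Gamma$. We have $\|H_l\|\le1/\kappa$, $(N^\circ)^TN^\circ=\tilde\Omega_l$ and

$$N^\circ(H_l-H_l^\circ)=(NH_l-N^\circ H_l^\circ)-(N-N^\circ)H_l.$$

It follows that

$$\sum_lf_l\big\{\|H_l-H_l^\circ\|_F^2+\|\tilde\Omega_l^{1/2}(H_l-H_l^\circ)\|_F^2\big\}\le C\operatorname{tr}\{(G-\Gamma)^T\bar S(G-\Gamma)\}\le Ca^2. \tag{A.8}$$

Under (A.6), the bound (A.5) holds deterministically. Together with (A.8), it gives

$$\sum_lf_l\|H_l-\Omega_l^{-1}\|\le C(a+\alpha). \tag{A.9}$$

*The score.* The entries of the $H_l$ are bounded. Expanding entry by entry and using the supremum in (A.6), we obtain, for every $r\times u$ matrix $N$,

$$\Big\|\sum_lf_l(S_l-\Sigma_l)NH_l\Big\|\le C\alpha\|N\|.$$

Since $\Gamma_0^T\Sigma_l\Gamma=0$, this implies

$$\sum_lf_lG_0^T(S_l-\Sigma_l)GH_l=\sum_lf_l\Gamma_0^TS_l\Gamma H_l+O(\alpha a).$$

By (A.4), (A.6) and (A.8),

$$\Big\|\sum_lf_l\Gamma_0^TS_l\Gamma(H_l-H_l^\circ)\Big\|\le Cn^{-1/2}\|\Xi\|\,a\le C\alpha a.$$

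Combining these bounds with (A.7) and (A.9) gives

$$\sum_lf_lG_0^TS_lGH_l=\sum_lf_l\Gamma_0^TS_l\Gamma H_l^\circ+\Omega_0A\bar H-A+O\{a(a+\alpha)\}.$$

Next, $\|S_Y-\Sigma_Y\|\le C\alpha$. Hence $\Omega_G=\Omega_0+O(a+\alpha)$ and

$$G_0^TS_YG=\Gamma_0^TS_Y\Gamma+\Omega_0A-A\Omega_Y+O\{a(a+\alpha)\},$$

and the last matrix is $O(a+\delta)$. Therefore

$$U(G)=U^\circ-\mathcal T(A)+O\{(a+\alpha)(a+\delta)\},\qquad \mathcal T_G=\mathcal T+O(a+\alpha).$$

*The iteration.* By Proposition 1, $\mathcal T_G$ has a bounded inverse when $a+\alpha$ is small. Thus $A^+=\mathcal T_G^{-1}U(G)$ satisfies

$$A^+=\mathcal T^{-1}U^\circ-A+O\{(a+\alpha)(a+\delta)\}.$$

The new subspace is spanned by

$$N=G+G_0A^+=\Gamma+\Gamma_0(A+A^+)+O\{a(a+\delta)\}.$$

Its coordinate is $(\Gamma_0^TN)(\Gamma^TN)^{-1}$, which equals

$$A_{\mathrm{new}}=\mathcal T^{-1}U^\circ+O\{(a+\alpha)(a+\delta)\}. \tag{A.10}$$

For small $a+\alpha$, this gives $\|A_{\mathrm{new}}\|\le a/3+C\delta$, so the iterates stay in the region where (A.10) holds. Since $\delta\ge n^{-1/2}$, we have $a=O(\delta)$ after $\lceil\log n\rceil$ updates. One more application of (A.10), with $\delta\le\alpha$, completes the proof. ∎

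### B: Proofs of the results in Section 3

**Proof of Proposition 1.** As noted in the proof of Lemma A.1, $\operatorname{span}(W)\subseteq\mathcal E$. By the Cayley–Hamilton theorem on $\mathcal E$, $\operatorname{span}(W)$ is invariant under $\bar\Sigma$. It contains $\operatorname{span}(M)$, and hence the columns of every $\beta_l$ and every $\Sigma_l-\bar\Sigma$. It is therefore invariant under every $\Sigma_l$. Minimality of $\mathcal E$ gives $\operatorname{span}(W)=\mathcal E$.

Let $\bar\Omega=\sum_lf_l\Omega_l$. Expanding the squares and then using (C1),

$$\begin{aligned}\operatorname{tr}\{A^T\mathcal T(A)\}&=\sum_lf_l\big\{\|\Omega_0^{-1/2}A\Gamma^TB_l\|_F^2+\|\Omega_0^{-1/2}(A\Omega_l-\Omega_0A)\Omega_l^{-1/2}\|_F^2\big\}\\&\ge K^{-2}\big\{\|A\Gamma^TM^{1/2}\|_F^2+\|A\bar\Omega-\Omega_0A\|_F^2\big\}.\end{aligned}$$

The second line also uses

$$\sum_lf_l\|A\Omega_l-\Omega_0A\|_F^2=\sum_lf_l\|A(\Omega_l-\bar\Omega)\|_F^2+\|A\bar\Omega-\Omega_0A\|_F^2.$$

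Lemma A.1 with $N=A\Gamma^T$ and $R=\Omega_0$ now bounds $T$ below. The upper bound is immediate from (C1). The order of $\operatorname{tr}V_l$ follows from (3) and $r-u\ge r/(u+1)$. ∎

**Proof of Proposition 2.** (a) Let $C_1,\dots,C_L$ be fixed symmetric matrices, and let $x,y$ be unit vectors. Then $\sum_lf_lx^TC_l(S_l''-\Sigma_l)y$ is a sum of independent centered variables. Group $l$ contributes $d_l$ of them. Each has subexponential norm at most $C\|C_lx\|/n$, because $f_l/d_l\le3/n$. By (A.1) and a union bound over two nets,

$$\Big\|\sum_lf_lC_l(S_l''-\Sigma_l)\Big\|=O_p\Big\{\Big(\frac rn\Big\|\sum_lf_lC_l^2\Big\|\Big)^{1/2}+\frac rn\max_l\|C_l\|\Big\}, \tag{B.1}$$

with tail bounds that do not depend on the $C_l$. The same holds with $S_l'$ in place of $S_l''$.

Write

$$S_l'S_l''-\Sigma_l^2=S_l'(S_l''-\Sigma_l)+(S_l'-\Sigma_l)\Sigma_l.$$

After transposition, (B.1) with $C_l=\Sigma_l$ bounds the weighted sum of the second terms by $O_p(\delta)$.

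For the first terms, condition on all the $S_l'$ and take $C_l=S_l'$. The bound for normal matrices, a union bound and $d_l\ge n/(3KL)$ give

$$\omega:=\max_l\|S_l'\|=O_p\{1+(r+\log L)L/n\}.$$

Also $\sum_lf_l(S_l')^2\preceq\omega\sum_lf_lS_l'\preceq3\omega\bar S$, and $\|\bar S\|=O_p(1)$. Thus (B.1) is $O_p\{(r\omega/n)^{1/2}+r\omega/n\}$. Since $2r\log L\le r^2+\log^2L$ and $L\log^2L/n^2=O(\alpha^2)$, we have $r\omega/n=O_p(\gamma^2)$.

Finally, $M_2=\sum_lf_l\Sigma_l^2-\bar\Sigma^2$ and $\|\bar S-\bar\Sigma\|=O_p(\alpha)$. Hence $\|\hat M_2-M_2\|=O_p(\gamma)$. With (A.3) this gives $\|\hat W-W\|=O_p(\gamma)$. Since $W$ has rank $u$ and $\lambda_u(W)\ge1/K$, the Davis–Kahan theorem gives $\|P_G-P\|\le C\|\hat W-W\|=O_p(\gamma)$.

(b) Let $\Delta$ be $\hat\Delta$ with population matrices substituted. Then $\Delta(\Gamma)=0$, and Lemma A.2 gives $\sup_G|\hat\Delta(G)-\Delta(G)|=O_p(\alpha)$. The minimizer $G$ therefore has $\Delta(G)=O_p(\alpha)$.

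Let $x$ be a unit vector orthogonal to $\operatorname{span}(G)$, and let $g_1,\dots,g_u$ be the columns of $\Gamma$. We have $x^TM_1x\le\Delta(G)$. Choosing the signs separately for each $i$, we also have

$$x^TM_2x\le K\sum_lf_l\|(\Sigma_l-\bar\Sigma)x\|\le K\sum_{i=1}^u\sum_lf_l|x^T(\Sigma_l-\bar\Sigma)g_i|\le Ku\,\Delta(G).$$

Hence $\|Q_GM^{1/2}\|=O_p(\alpha^{1/2})$. Apply Lemma A.1 with $N=Q_G$ and $R=Q_G\bar\Sigma Q_G$, for which $N\bar\Sigma-RN=Q_G\bar\Sigma P_G$. It gives $\|Q_GP\|=O_p(\alpha^{1/2})$. This norm equals $\|P_G-P\|$, because the two subspaces have the same dimension. ∎

**Proof of Proposition 3.** Put $\tau=f_1\|B_1\|^2$. By (A.3), $\sqrt{f_1}\|\hat B_1\|=\sqrt\tau+O_p(\alpha)$. With probability tending to one, Step 1 therefore deletes the term only if $\tau\le4\alpha$, and keeps it only if $\tau\ge\alpha/4$. It suffices to prove (4), with the same $Z$, in two cases:

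- (i) the term is always kept, and $\tau\ge\alpha/4$;
- (ii) the term is always deleted, and $\tau\le4\alpha$.

Let $\hat A$ be the coordinate of $\operatorname{span}(\hat G)$. In case (i), Lemmas A.2 and A.3 and the bound on $\Xi$ show that (A.6) holds with probability arbitrarily close to one when $C_0$ is large. The start is consistent by Proposition 2. Lemmas A.3 and A.4 then give $\hat A=A^*+O_p(\alpha\delta)$.

In case (ii), deletion changes $\hat M_1$ by a matrix of norm $f_1\|\hat B_1\|^2=O_p(\alpha)$. It changes $\Gamma_0^TS_Y\Gamma$ by $f_1\Gamma_0^T\hat B_1\hat B_1^T\Gamma$. Given the material data, the squared Frobenius norm of this change has mean

$$n^{-1}\operatorname{tr}(\Omega_0)\,f_1\|\Gamma^T\hat B_1\|_F^2=O_p(\alpha\delta^2).$$

Thus $U^\circ$ changes by $O_p(\alpha^{1/2}\delta)$, and (A.6) remains valid. The proofs of Proposition 2 and Lemma A.4 use $\hat M_1$ only through (A.6), so they apply after deletion. In both cases,

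$$\hat A=A^*+O_p(\alpha^{1/2}\delta),\qquad\|P_{\hat G}-P\|=O_p(\delta). \tag{B.2}$$

Let $E=\hat\beta_{1,\mathrm{ols}}-\beta_1$ and define

$$Z=\sqrt n\operatorname{vec}(PE+\Gamma_0A^*\eta_1).$$

The matrix $PE$ is a function of the material data, and $\operatorname{vec}(PE)$ is centered normal with covariance $n_1^{-1}\Sigma_{X,1}^{-1}\otimes\Gamma\Omega_1\Gamma^T$. By Lemma A.3 and (3), $Z\sim N(0,V_1)$.

Now decompose

$$\hat\beta_1-\beta_1=PE+(P_{\hat G}-P)\beta_1+(P_{\hat G}-P)PE+P_{\hat G}QE.$$

We bound the terms in Frobenius norm. Since $(P_{\hat G}-P)\Gamma=\Gamma_0\hat A+O(\|\hat A\|^2)$, the second term is $\Gamma_0A^*\eta_1+O_p(\alpha^{1/2}\delta\|\beta_1\|_F)$ by (B.2). The third term is $O_p\{\delta(p/n_1)^{1/2}\}$.

For the fourth term, note that $\|P_{\hat G}Q\|_F=O_p(\delta)$. In case (ii), $\hat G$ is independent of $E$, so conditioning on $\hat G$ bounds the term by $O_p\{\delta(p/n_1)^{1/2}\}$. In case (i), (A.3) gives $\|E\|=O_p(\alpha/\sqrt{f_1})$, while $\tau\ge\alpha/4$ gives $\alpha/\sqrt{f_1}\le2\alpha^{1/2}\|B_1\|$. The term is then $O_p(\alpha^{1/2}\delta\|\beta_1\|_F)$.

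Since $\delta\le\alpha^{1/2}$ eventually, we conclude that

$$\big\|\sqrt n\operatorname{vec}(\hat\beta_1-\beta_1)-Z\big\|=O_p\big[\alpha^{1/2}\{(p/f_1)^{1/2}+\sqrt r\,\|\beta_1\|_F\}\big].$$

By Proposition 1, this is (4). ∎

**Proof of Proposition 4.** (a) Put $\theta=n/(r\sqrt L)$. Then $\theta D^3\to0$, and we may assume $\theta\le1$. Draw $v$ uniformly from the unit sphere, and draw the signs independently and uniformly. Write $\mathbb E_1$ for expectation under the resulting joint law. Write $\mathbb E_0$ for expectation when the $n\times r$ response matrix $\mathbb Y$ has independent standard normal entries, and $\|\cdot\|_{L^q}$ for the corresponding norms. It suffices to bound the risk under $\mathbb E_1$.

*The likelihood ratio.* For fixed $v$, the likelihood ratio averaged over the signs has the form $\ell(\mathbb Yv)$, where $\ell$ does not depend on $v$. Let $v'$ be another unit vector and $\rho=v^Tv'$.

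For $|\xi|,|\xi'|<1$, consider the densities of $N(0,I+\xi vv^T)$ and $N(0,I+\xi'v'v'^T)$ relative to $N(0,I)$. A Gaussian integral shows that their inner product is $(1-\xi\xi'\rho^2)^{-1/2}$. Each pair of groups has $2m$ observations, and the mean shift in group 1 contributes $\exp(mb^2\rho)$. Therefore

$$\mathbb E_0\{\ell(\mathbb Yv)\ell(\mathbb Yv')\}=e^{mb^2\rho}\Big\{\tfrac12(1-\rho^2/4)^{-m}+\tfrac12(1+\rho^2/4)^{-m}\Big\}^J. \tag{B.3}$$

In particular, $\ell$ is square integrable. Let $\ell_k$ be its Hermite component of degree $k$, with squared norm $a_k$. Then $\ell_k(\mathbb Yv)$ is the degree-$k$ Hermite component of $\ell(\mathbb Yv)$, and Mehler's formula gives

$$\mathbb E_0\{\ell_k(\mathbb Yv)\ell_k(\mathbb Yv')\}=a_k\rho^k.$$

Thus $a_k$ is the coefficient of $\rho^k$ in (B.3).

Since $\binom{m+j-1}{j}\le m^j$, the expression in braces is dominated coefficientwise by $(1-m^2\rho^4)^{-1}$. The coefficient of $\rho^{4j}$ in its $J$th power is therefore at most $(Jm^2)^j\le(\theta r)^{2j}$. Also $mb^2=\theta\sqrt r\le(\theta r)^{1/2}$. Hence

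$$a_k\le(k+1)(\theta r)^{k/2}\le(4\theta r)^{k/2}. \tag{B.4}$$

For independent uniform $v$ and $v'$, the odd moments of $\rho$ vanish, and $\mathbb E\rho^k\le(k/r)^{k/2}$ for even $k\ge2$.

*Comparison of second moments.* Let $\Lambda_k$ be the average of $\ell_k(\mathbb Yv)$ over $v$. Then $\Lambda_0=1$, and for $1\le k\le2D$,

$$\|\Lambda_k\|_{L^2}^2=a_k\mathbb E\rho^k\le(8\theta D)^{k/2}.$$

Gaussian hypercontractivity states that $\|g\|_{L^q}\le(q-1)^{k/2}\|g\|_{L^2}$ for $q\ge2$ and polynomials $g$ of degree at most $k$ (Janson, 1997, Chapter 5). Let $g$ have degree at most $D$. Hölder's inequality, with exponents $D+1$ and $1+1/D$, gives

$$\begin{aligned}|\mathbb E_0(\Lambda_kg^2)|&\le\|\Lambda_k\|_{L^{D+1}}\|g\|_{L^{2+2/D}}^2\\&\le D^{k/2}\|\Lambda_k\|_{L^2}(1+2/D)^D\,\mathbb E_0g^2\le e^2(8\theta D^3)^{k/4}\,\mathbb E_0g^2.\end{aligned}$$

Since $g^2$ has degree at most $2D$, we have $\mathbb E_1g^2=\sum_{k=0}^{2D}\mathbb E_0(\Lambda_kg^2)$. For large $n$, simultaneously for all such $g$, it follows that

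$$\mathbb E_1g^2\ge\tfrac12\,\mathbb E_0g^2. \tag{B.5}$$

*The risk.* Let $\Psi$ be the average over $v$ of $v\sum_{k\le D}\ell_k(\mathbb Yv)$. Its degree-zero term vanishes. By (B.4) and $k+1\le\min(2^k,2D)$ for $1\le k\le D$,

$$\psi:=\mathbb E_0\|\Psi\|^2=\sum_{k=1}^Da_k\mathbb E\rho^{k+1}\le r^{-1/2}\sum_{k=1}^D(16\theta D)^{k/2}\longrightarrow0.$$

For $\tilde\beta$ of degree $D$, we have $\mathbb E_1(v^T\tilde\beta)=\mathbb E_0(\Psi^T\tilde\beta)$. Put $x=(\mathbb E_1\|\tilde\beta\|^2)^{1/2}$. The Cauchy–Schwarz inequality and (B.5) give $\mathbb E_1(v^T\tilde\beta)\le(2\psi)^{1/2}x$. Therefore

$$\mathbb E_1\|\tilde\beta-bv\|^2\ge b^2-2b(2\psi)^{1/2}x+x^2\ge(1-2\psi)b^2.$$

(b) The hypothesis gives $\gamma=O(r^{-c/2})$. The matrix $\hat C=(2L/J)\hat M_2$ is a polynomial of degree four in the residual vectors. By Proposition 2, $F=\hat C-vv^T$ satisfies $\|F\|=O_p(\gamma)$.

For polynomials of degree at most four in a normal vector, with values in a normed space, $(\mathbb E\|F\|^q)^{1/q}\le C_q\,\mathbb E\|F\|$ for each $q\ge1$, where $C_q$ depends only on $q$ (Carbery and Wright, 2001). With $q=2$, the Paley–Zygmund inequality shows that $\|F\|\ge\mathbb E\|F\|/2$ with probability bounded away from zero. Hence $\mathbb E\|F\|=O(\gamma)$, and $\mathbb E\|F\|^q=O(\gamma^q)$ for each fixed $q\ge1$.

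Let $k=\lceil1/c\rceil$ and $\tilde\beta=\hat C^k\hat\beta_{1,\mathrm{ols}}$, which has degree $4k+1$. In the expansion of $(vv^T+F)^k$, every product except $F^k$ has rank at most one. Therefore

$$\mathbb E\|\hat C^k-vv^T\|^2=O(\gamma^2),\qquad\mathbb E\|\hat C^k\|_F^2=O(1+r\gamma^{2k})=O(1).$$

The estimator $\hat\beta_{1,\mathrm{ols}}\sim N(bv,I/m)$ is independent of $\hat C$. Thus

$$\mathbb E\|\tilde\beta-bv\|^2=O(\gamma^2b^2+1/m).$$

This is $o(b^2)$ uniformly over $\mathcal H$, because $1/(mb^2)=\sqrt{Lr}/n\le\alpha^2\to0$. ∎

**Proof of Corollary 5.** If $t<1+s$, then $m=n/L=o(r)$, so every $S_l$ is eventually singular. This gives (a). Part (b) and the first assertion of (c) follow from Proposition 3. For the second assertion, $D\le r^c$ implies $D^3n=o(r\sqrt L)$. Proposition 4(a), (5) and $\alpha_n^{-2}\asymp r^{t-\max(1,s)}$ then give the stated bound. ∎
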